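# Erasing Entanglement without a Catalyst

Claude

*Autonomous unpublished manuscript*

## Abstract

Groisman, Popescu and Winter proposed to measure entanglement by the rate of local unitary noise that makes many copies of a state approximately separable. If a separable catalyst of arbitrary size is available, this rate is known to be the regularized relative entropy of entanglement. We show that without a catalyst it is not bounded by any function of the entanglement cost.

For infinitely many $m$, we construct a state on $m+m$ qubits that can be prepared from $O(\log m)$ ebits, but needs $\Omega(m^{1/3}/\log^{2/3}m)$ bits of noise per copy. The erasure cost is therefore neither convex nor monotone under local operations and classical communication (LOCC). For these states the bound is an exponential strong converse, and it allows pure product ancillas of any size. It also limits the help that a separable catalyst of bounded rank, or a bounded amount of communication, can give. A variant has entanglement cost at most one ebit and erasure cost $\Omega(m^{1/3}/\log^{5/3}m)$.

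A short independent chapter refutes, with four classical bits, the unconstrained entropy inequality conjectured by Linden and Winter.

# Chapter 1. Prologue

Two people who share an ebit can get rid of it with one coin. If the coin shows heads, one of them applies a phase flip. Then the coin is forgotten, and only classical correlation remains. One might expect that entanglement which was cheap to make is always cheap to destroy. The coin trick, however, requires knowing where the ebit is.

Groisman, Popescu and Winter [GPW05] turned this experiment into a definition. They proved that erasing all correlations of a state costs its mutual information, in bits of noise per copy. For erasing only the entanglement they solved the case of pure states. The regularized relative entropy of entanglement was suggested as the general answer [HHH+05].

Progress came from catalysts, which are auxiliary systems that take part in the protocol. They were introduced for decoupling and for the erasure of correlations in [MBD+17]. Berta and Majenz [BM18], and independently Anshu, Hsieh and Jain [AHJ18], then proved that the suggested answer is correct when any separable catalyst may be used. The original problem remained open. Majenz's thesis [Maj18] ends by asking, for decoupling, whether the catalyst is necessary and how its size trades off against the cost. We take up these two questions for the erasure of entanglement.

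Our main result is that the catalyst can make an exponential difference. There are states whose catalytic cost is $O(\log m)$, while their cost without a catalyst is at least $m^{1/3}$ up to logarithmic factors. The original quantity thus exceeds even the entanglement cost by an unbounded factor, and it is not an entanglement measure.

The construction borrows from quantum authentication, another subject of that thesis. Alice and Bob encode a few ebits in an authentication code, and both forget the key. The difficulty is that the noise acts on many copies at once, and may move the state from one key to another. We control this by using a code with checks of low weight. Its projectors are close to polynomials of low degree, and such polynomials reveal too little about the key to break the authentication.

Chapter 2 collects the tools, and Chapter 3 proves the main result. Chapter 4 answers a different question from [Maj18], about entropy inequalities.

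# Chapter 2. Introduction

All Hilbert spaces are finite-dimensional, and logarithms have base 2. We write $\|\cdot\|_p$ for Schatten norms of matrices and $\ell^p$ norms of vectors. A contraction is a matrix with $\|a\|_\infty\le1$.

## 2.1 Vectors, matrices and fidelity

To a matrix $W$ we associate the bipartite vector $|W\rangle\!\rangle=\sum_{r,s}W_{rs}|r\rangle|s\rangle$. Then $(a\otimes\bar b)|W\rangle\!\rangle=|aWb^\dagger\rangle\!\rangle$. The overlap of $|W\rangle\!\rangle$ with a product vector $|\alpha\rangle|\bar\beta\rangle$ is $\langle\alpha|W|\beta\rangle$.

The fidelity of $\sigma\ge0$ with a state $\omega$ is $F(\sigma,\omega)=\|\sqrt\sigma\sqrt\omega\|_1$. It satisfies
$$F(\sigma_1+\sigma_2,\omega)\le F(\sigma_1,\omega)+F(\sigma_2,\omega),\qquad F(\sigma,\omega)\le\sqrt{\operatorname{tr}\sigma}. \tag{2.1}$$
For two states, $F(\sigma,\omega)\ge1-\frac12\|\sigma-\omega\|_1$.

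For an operator $K$ between bipartite systems, let $\|K\|_\pi$ be the least value of $\sum_i\lambda_i$ over all finite decompositions $K=\sum_i\lambda_i\,a_i\otimes b_i$, with $\lambda_i\ge0$ and contractions $a_i,b_i$.

## 2.2 Codes and polynomials

We identify Pauli strings on $m$ qubits, up to phases, with $\mathbb F_2^{2m}$. An $[[m,k,d]]$ stabilizer code is a subspace $S$ of $2^{m-k}$ commuting strings such that every element of $S^\perp\setminus S$ has weight at least $d$. Here $S^\perp$ consists of the strings that commute with $S$. The $2^{m-k}$ joint eigenspaces of $S$ have dimension $2^k$ and are labelled by syndromes.

We use two published results.

**Theorem 2.1 (Panteleev and Kalachev, Theorem 1 in [PK22]).** *For infinitely many $m$ there are $[[m,k,d]]$ stabilizer codes with $k=\Theta(\log m)$ and $d=\Theta(m/\log m)$ that are generated by strings of weight $O(1)$.*

**Theorem 2.2 (Buhrman, Cleve, de Wolf and Zalka [BCWZ99]).** *For $2^{-N}\le\delta\le1/3$, there is a real polynomial of degree $O(\sqrt{N\log(1/\delta)})$ that is within $\delta$ of $x_1x_2\cdots x_N$ everywhere on $\{0,1\}^N$.*

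# Chapter 3. Erasure of entanglement

This chapter first reviews what is known with and without a catalyst. We then construct a state from a keyed code, prove a converse for a large class of protocols, and derive the separation.

## 3.1 Standard and catalytic erasure

**Definition 3.1 (Entanglement erasure [GPW05]).** Let $N(n,\varepsilon)$ be the least $N$ for which some map
$$\mathcal R(X)=\sum_{i=1}^Np_i\,(U_i\otimes V_i)X(U_i\otimes V_i)^\dagger \tag{3.1}$$
takes $\rho^{\otimes n}$ to within trace norm $\varepsilon$ of a separable state. Here $p$ is a probability distribution, and $U_i,V_i$ are unitaries on $A^n$ and $B^n$. The erasure cost is
$$E_{\rm er}(\rho)=\sup_{\varepsilon>0}\limsup_{n\to\infty}\tfrac1n\log N(n,\varepsilon).$$

A smaller measure of the noise than $\log N$ is the *entropy exchange*, the entropy that the environment acquires in a Stinespring dilation of $\mathcal R$.

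**Theorem 3.2 (Groisman, Popescu and Winter [GPW05]).** *For a pure state, $E_{\rm er}$ equals the entropy of entanglement.*

In the catalytic version, $\mathcal R$ acts on $\rho^{\otimes n}\otimes\xi$ for a separable state $\xi$ of one's choice. The whole output must be nearly separable.

**Theorem 3.3 (Berta and Majenz [BM18]; Anshu, Hsieh and Jain [AHJ18]).** *The catalytic erasure cost is the regularized relative entropy of entanglement $E_R^\infty$.*

Recall that $E_R^\infty\le E_C\le E_F$, where $E_C$ is the entanglement cost and $E_F$ the entanglement of formation. To our knowledge, no published result separates $E_{\rm er}$ from any of the three. An asymptotic advantage of catalysts is known for a different task, exact entanglement dilution [Gan26].

## 3.2 A keyed code

Fix an $[[m,k,d]]$ code $S$ with independent generators of weight at most $w$. Put
$$R=c\left(\frac{k^2d^2}{w^2\,m\log^2m}\right)^{1/3},\qquad\text{and assume}\quad 8\le k\le R. \tag{3.2}$$
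The absolute constant $c\le10^{-3}$ is fixed in the proof of Proposition 3.9. Since $k,d\le m$, the assumption implies
$$k\le d/1000,\qquad d\ge10^4\log m,\qquad R\le m/1000 .$$

We will choose $J=2^{\lfloor d/100\rfloor}$ codes $S_1,\dots,S_J$, each obtained from $S$ by conjugating every qubit with a Clifford unitary. A *key* is a pair $\kappa=(j,s)$ of a code and a syndrome. There are $M=J2^{m-k}$ keys. Let $P_\kappa$ be the projector onto the corresponding eigenspace, and let $V_\kappa$ be an isometry from $k$ qubits onto it. Note that $\sum_\kappa P_\kappa=J\,\mathbb 1$.

Property (i) below is a variant of the purity testing condition of Barnum et al. [BCG+02].

**Lemma 3.4.** *The codes can be chosen such that*

*(i) every Pauli string lies in $S_j^\perp\setminus S_j$ for at most $3m$ indices $j$, and*

*(ii) $\|P_\kappa P_{\kappa'}\|_\infty\le J^{-3}$ for all $\kappa\ne\kappa'$.*

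*Proof.* Choose all the single-qubit Cliffords independently and uniformly. A commuting group has at most $2^{|T|}$ elements supported in a set $T$ of qubits. As $S^\perp$ contains a commuting subgroup of index $2^k$, it has at most $2^{k+|T|}$ such elements. A string $g$ with support $T$ is conjugated to a uniformly random one of the $3^{|T|}$ strings with that support. Writing $|g|$ for the weight, we get
$$\mathbb P[g\in S_j]\le(2/3)^{|g|},\qquad \mathbb P[g\in S_j^\perp\setminus S_j]\le2^k(2/3)^d\le\frac1{2J}.$$
The second bound uses that the event is impossible for $|g|<d$. Thus $g$ lies in $2m+2$ of the sets $S_j^\perp\setminus S_j$ with probability at most $2^{-2m-2}$. By a union bound, (i) fails with probability at most $1/4$.

For (ii), let $j\ne j'$, and let the random set $T$ contain each qubit independently with probability $2/3$. Conditionally on $S_j$,
$$\mathbb E\,|S_j\cap S_{j'}|\le\sum_{g\in S_j}(2/3)^{|g|}=\mathbb E_T\,|\{g\in S_j:\operatorname{supp}g\subset T\}|\le\mathbb E_T\,2^{|T|}=(5/3)^m .$$
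By Markov's inequality, with probability at least $1/2$ all these intersections have size at most $2J^2(5/3)^m$. Expanding $P_{(j,s)}=2^{k-m}\sum_{g\in S_j}\pm g$ then gives
$$\|P_{(j,s)}P_{(j',s')}\|_\infty^2\le\operatorname{tr}P_{(j,s)}P_{(j',s')}\le4^k2^{-m}|S_j\cap S_{j'}|\le2J^24^k(5/6)^m\le J^{-6}.$$
The last step holds because $2J^84^k\le2^{1+0.082m}\le(6/5)^m$. Distinct keys with the same $j$ have orthogonal projectors. ∎

Fix such a choice. Our state is
$$\rho=\frac1{M\,2^k}\sum_\kappa|P_\kappa\rangle\!\rangle\langle\!\langle P_\kappa| . \tag{3.3}$$
Alice and Bob obtain it from $k$ ebits by drawing a common random key, applying $V_\kappa\otimes\bar V_\kappa$, and forgetting the key. In particular, $E_F(\rho)\le k$.

## 3.3 Properties of the keyed code

We now consider $n$ copies, called blocks. From here on $\kappa$ is an $n$-tuple of keys, and $P_\kappa$ and $V_\kappa$ are the tensor products. For a coefficient vector $t$, define $T(t)=\sum_\kappa t_\kappa P_\kappa$.

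The first lemma is an uncertainty relation. Its extension to $n$ blocks is an instance of the multiplicativity of output norms for measurement channels [Kin03].

**Lemma 3.5.** *For vectors $\alpha,\beta$ of norm at most one, $\sum_\kappa\|P_\kappa\alpha\|^3\le3^n$. Consequently,*
$$\|T(t)\|_\infty\le3^n\|t\|_3 . \tag{3.4}$$
*If $\|P_\kappa\alpha\|\le\zeta$ whenever $t_\kappa\neq0$, then*
$$|\langle\alpha|T(t)|\beta\rangle|\le3^n\sqrt\zeta\,\|t\|_2 . \tag{3.5}$$

*Proof.* We show $\sum_\kappa(\operatorname{tr}P_\kappa\varrho)^{3/2}\le3^n$ for every state $\varrho$. First let $n=1$.

A sum of $J^3$ of the projectors has the same norm as the block matrix $(P_\kappa P_{\kappa'})_{\kappa,\kappa'}$. By Lemma 3.4(ii), this norm is at most 2. So the $J^3$ largest of the numbers $\operatorname{tr}P_\kappa\varrho$ sum to at most 2, and their $3/2$-th powers do too. Each remaining number is at most $2J^{-3}$, and they sum to at most $J$. Their contribution is at most $J\sqrt{2J^{-3}}\le1$.

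For larger $n$, factor $\operatorname{tr}P_\kappa\varrho$ into the probability for the first block and the conditional probability for the others, and use induction.

Finally, $|\langle\alpha|T(t)|\beta\rangle|\le\sum_\kappa|t_\kappa|\,\|P_\kappa\alpha\|\,\|P_\kappa\beta\|$. Hölder's inequality with exponents $(3,3,3)$ gives (3.4), and with exponents $(2,6,3)$ it gives (3.5). ∎

The next lemma is where the low weight of the checks is used. Polynomial approximations of code projectors were previously used for circuit lower bounds [AN22].

**Lemma 3.6.** *There is an absolute constant $C_1\ge1$ and a set $\mathcal G$ of at most $2^{\gamma n}$ Pauli strings, where $\gamma=C_1w\sqrt{mR}\log m$, with the following property. For every $t$ there is an operator $\tilde T=\sum_{g\in\mathcal G}\tau_g\,g$ such that*
$$\|T(t)-\tilde T\|_\infty\le2^{-2Rn}\|t\|_2,\qquad\|\tau\|_2\le4^n\|t\|_2 .$$

*Proof.* Assume $\|t\|_2=1$ and put $\theta=2^{-9Rn}$. The coefficients of modulus at most $\theta$ have $\ell^3$ norm at most $\theta^{1/3}$. By (3.4), dropping them changes $T(t)$ by at most $3^n2^{-3Rn}$. The remaining coefficients have $\ell^1$ norm at most $1/\theta$.

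Each $P_\kappa$ is a product of $(m-k)n$ commuting projectors $(\mathbb 1\pm g)/2$ with $|g|\le w$. Apply Theorem 2.2 with $\delta=2^{-12Rn}$. It approximates $P_\kappa$ within $\delta$ by a combination of strings of weight at most $D=C_0wn\sqrt{mR}$, for an absolute constant $C_0\ge1$. The total error is at most $(3^n+1)2^{-3Rn}\le2^{-2Rn}$.

Let $\mathcal G$ consist of all strings of weight at most $D$. Then
$$|\mathcal G|=\sum_{r\le D}\binom{mn}r3^r\le(3m)^D(1+1/m)^{mn}\le(3em)^D .$$
By orthogonality of Pauli strings and (3.4), $\|\tau\|_2\le\|\tilde T\|_\infty\le3^n+1\le4^n$. ∎

For an operator $Y$ on $n$ blocks of $k$ qubits, let $Y^{>}$ be the sum of those terms of its Pauli expansion that are nontrivial on more than $n/4$ blocks. The following authentication property says that an operator chosen independently of the key hardly ever changes that many blocks.

**Lemma 3.7.** *For every contraction $X$ and a uniformly random $\kappa$,*
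$$\mathbb E_\kappa\big\|(V_\kappa^\dagger XV_\kappa)^{>}\big\|_2^2\le2^{-dn/1000}.$$

*Proof.* Write $X=\sum_gx_g\,g$, so that $\sum_g|x_g|^2\le1$. On a single block, $V_{(j,s)}^\dagger gV_{(j,s)}$ is zero if $g\notin S_j^\perp$. It is $\pm\mathbb 1$ if $g\in S_j$, and it is traceless otherwise.

Fix the code indices $j=(j_1,\dots,j_n)$. Let $\mathcal L_j$ be the set of strings $g_1\otimes\dots\otimes g_n$ with all $g_r\in S_{j_r}^\perp$, and with $g_r\notin S_{j_r}$ for more than $n/4$ blocks. Then $(V_\kappa^\dagger XV_\kappa)^>=V_\kappa^\dagger X_jV_\kappa$, where $X_j=\sum_{g\in\mathcal L_j}x_g\,g$. The ranges of the $V_\kappa$ are orthogonal for different syndromes, so
$$\mathbb E_s\|V_\kappa^\dagger X_jV_\kappa\|_2^2\le2^{-(m-k)n}\|X_j\|_2^2=2^{kn}\sum_{g\in\mathcal L_j}|x_g|^2 .$$
By Lemma 3.4(i) and a union bound over sets of blocks, each $g$ lies in $\mathcal L_j$ with probability at most $2^n(3m/J)^{n/4}$. It remains to note that $k+1+\frac14\log(3m/J)\le-d/1000$. ∎

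An operator that changes only few blocks cannot have low rank. We need a robust form of this fact.

**Lemma 3.8.** *Let $Y=Y_0+Y_1$ act on $n$ blocks of $k\ge8$ qubits. Suppose that $\operatorname{rk}Y_0\le2^{kn/8}$, $\|Y_1\|_\infty\le\delta$ and $\|Y^>\|_\infty\le\delta$. Then $\|Y\|_\infty\le2^{kn}\delta$.*

*Proof.* The operator $Y-Y^>$ involves at most $Q=2^{n+kn/2}$ Pauli strings. We bound
$$\begin{aligned}\|Y\|_\infty-\delta&\le\sqrt Q\,2^{-kn/2}\|Y\|_2\\&\le\sqrt Q\,\big(2^{-7kn/16}\|Y_0\|_\infty+\delta\big)\\&\le\tfrac12(\|Y\|_\infty+\delta)+\sqrt Q\,\delta .\end{aligned}$$
The first line is the Cauchy–Schwarz inequality for the Pauli coefficients. The second uses the rank of $Y_0$, and the third uses $k\ge8$. Hence $\|Y\|_\infty\le(3+2\sqrt Q)\delta\le2^{kn}\delta$. ∎

## 3.4 Converse

Put $\eta=2^{-kn/32}$. The next proposition says that vectors in the support of the noisy state are far from product vectors. The exceptions are those that need large coefficients, or that rely on a small set of bad keys.

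**Proposition 3.9.** *Let $(p_i)$ be a finite probability distribution. Let $a_i$ and $b_i$ be contractions from $mn$ qubits to two arbitrary spaces $\mathcal H_{A'}$ and $\mathcal H_{B'}$. There is a set $\mathcal B$ of pairs $(i,\kappa)$, containing for each $i$ at most a fraction $2^{-4Rn}$ of all $\kappa$, with the following property. For all coefficient vectors $t_i$, the matrix*
$$W=2^{Rn}\sum_ip_i\,a_iT(t_i)b_i^\dagger$$
*satisfies*
$$\|W\|_\infty^2\le9\eta^2\Big(\|W\|_2^2+\sum_ip_i\|t_i\|_2^2+2^{4Rn}\sum_{(i,\kappa)\in\mathcal B}p_i|t_{i\kappa}|^2\Big). \tag{3.6}$$

*Proof.* **The bad keys.** Let $\ell=\lceil144R/k\rceil\le145R/k$. For a pair $u=(i',g)$ with $g\in\mathcal G$, define $O_u=a_{i'}\,g\,b_{i'}^\dagger$ and $\nu(u)=p_{i'}$. For a word $\mathbf u=(u_1,\dots,u_{2\ell})$, put $\nu(\mathbf u)=\prod_r\nu(u_r)$ and
$$X_{i,\mathbf u}=a_i^\dagger\,O_{u_1}O_{u_2}^\dagger\cdots O_{u_{2\ell-1}}O_{u_{2\ell}}^\dagger\,a_i .$$
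These are contractions that depend neither on a key nor on the $t_i$. Define $\Delta\ge0$ by
$$\Delta(i,\kappa)^2=\sum_{\mathbf u}\nu(\mathbf u)\,\big\|(V_\kappa^\dagger X_{i,\mathbf u}V_\kappa)^>\big\|_2^2 ,$$
and let $\mathcal B$ be the set where $\Delta(i,\kappa)>2^{-4\ell Rn}$.

The total $\nu$-mass of the words is $|\mathcal G|^{2\ell}$. By Lemma 3.7 and Markov's inequality, for each $i$ the fraction of bad $\kappa$ is at most
$$2^{n(8\ell R+2\ell\gamma-d/1000)} .$$
We have $R\le\gamma$, and (3.2) gives $\ell\gamma\le145\,C_1c^{3/2}d$. Fix $c$ so small that $14\ell\gamma\le d/1000$. Then the fraction is at most $2^{-4Rn}$.

**An approximation of low degree.** By scaling, assume that the bracket in (3.6) equals one. Suppose for contradiction that $\|W\|_\infty>3\eta$.

Replace each $T(t_i)$ by its approximation from Lemma 3.6. This gives a matrix $\tilde W=\sum_u\nu(u)\phi(u)O_u$ with
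$$\|W-\tilde W\|_\infty\le2^{-Rn}\le\eta^2,\qquad\sum_u\nu(u)|\phi(u)|^2\le(4^n2^{Rn})^2 . \tag{3.7}$$
In particular, $\|\tilde W\|_\infty\ge2\eta$. Since $\|W\|_2\le1$, at most $\eta^{-4}=2^{kn/8}$ singular values of $W$ exceed $\eta^2$. By Weyl's inequality, at most that many singular values of $\tilde W$ exceed $2\eta^2$.

Let $\alpha$ and $\beta$ be top left and right singular vectors of $\tilde W$. Then
$$|\langle\alpha|W|\beta\rangle|\ge2\eta-\eta^2\ge\eta . \tag{3.8}$$

**The top singular vector avoids all good keys.** Let $(i,\kappa)\notin\mathcal B$, and consider
$$Y=V_\kappa^\dagger a_i^\dagger\,(\tilde W\tilde W^\dagger)^\ell\,a_iV_\kappa .$$
Expand the power into words. The Cauchy–Schwarz inequality and (3.7) give
$$\|Y^>\|_\infty\le(4^n2^{Rn})^{2\ell}\Delta(i,\kappa)\le(4^n2^{-Rn})^{2\ell}\le\eta^{4\ell}.$$
By the bound on the singular values of $\tilde W$, the operator $Y$ is within $(2\eta^2)^{2\ell}$ of an operator of rank at most $2^{kn/8}$. Lemma 3.8 yields $\|Y\|_\infty\le2^{kn}(2\eta^2)^{2\ell}$.

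On the other hand, $(\tilde W\tilde W^\dagger)^\ell\ge(2\eta)^{2\ell}|\alpha\rangle\langle\alpha|$. Comparing the two bounds, and using the choice of $\ell$,
$$\|P_\kappa a_i^\dagger\alpha\|^2\le2^{kn}\eta^{2\ell}\le2^{kn-9Rn}\le2^{-8Rn}.$$

**The contradiction.** Split each $t_i$ into its good and bad parts. Apply (3.5) with $\zeta=2^{-4Rn}$ to the good part. Apply (3.4), together with $\|\cdot\|_3\le\|\cdot\|_2$, to the bad part. We obtain
$$|\langle\alpha|W|\beta\rangle|\le2^{Rn}3^n\sum_ip_i\Big(2^{-2Rn}\|t_i\|_2+\|t_i^{\rm bad}\|_2\Big)\le2\cdot3^n2^{-Rn}<\eta .$$
The second inequality follows from the normalization of the bracket in (3.6), and the last from $R\ge k\ge8$. This contradicts (3.8). ∎

We can now prove the converse.

**Theorem 3.10.** *Assume (3.2), and let $\rho$ be the state (3.3). Let $n\ge1$, and let $\{K_e\}$ be finitely many operators from $A^nB^n$ to any bipartite system $A'B'$. Suppose that*
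$$\sum_e\|K_e\|_\pi\le2^{Rn}$$
*and that $\sigma=\sum_eK_e\rho^{\otimes n}K_e^\dagger$ has trace at most one. Then every separable state $\omega$ satisfies*
$$F(\sigma,\omega)\le6\cdot2^{-kn/32}.$$

*Proof.* After shrinking the contractions if necessary, we can write
$$K_e=2^{Rn}\sum_{i\in I_e}p_i\,a_i\otimes\bar b_i .$$
Here the index sets $I_e$ are disjoint, and $p$ is a probability distribution on their union. Let $e(i)$ be the index with $i\in I_{e(i)}$, and take $\mathcal B$ from Proposition 3.9.

Write $\omega$ as a mixture of product unit vectors $|\alpha_x\rangle|\bar\beta_x\rangle$ with weights $q_x$, adding terms of weight zero as needed. Purifications of $\sigma$ and $\omega$ are
$$(M2^k)^{-n/2}\sum_{e,\kappa}K_e|P_\kappa\rangle\!\rangle\,|e,\kappa\rangle\qquad\text{and}\qquad\sum_x\sqrt{q_x}\,|\alpha_x\rangle|\bar\beta_x\rangle|x\rangle .$$
By Uhlmann's theorem, their overlap attains the fidelity after an isometry $|e,\kappa\rangle\mapsto\sum_xv_{x,e\kappa}|x\rangle$ is applied to the first. Define
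$$t^x_{i\kappa}=(M2^k)^{-n/2}\,v_{x,e(i)\kappa},\qquad W_x=2^{Rn}\sum_ip_i\,a_iT(t_i^x)b_i^\dagger .$$
The first purification then becomes $\sum_x|W_x\rangle\!\rangle|x\rangle$. Therefore
$$\sum_x\|W_x\|_2^2=\operatorname{tr}\sigma\le1,\qquad\sum_x|t^x_{i\kappa}|^2\le M^{-n}.$$
Summed over $x$, each of the three terms in the bracket of (3.6) is thus at most one. It follows that
$$F(\sigma,\omega)\le\sum_x\sqrt{q_x}\,\|W_x\|_\infty\le\Big(\sum_x\|W_x\|_\infty^2\Big)^{1/2}\le\sqrt{27}\,\eta\le6\eta .\qquad∎$$

The relative entropy obeys $D(\sigma\|\omega)\ge-2\log F(\sigma,\omega)$. A normalized output therefore still has relative entropy of entanglement at least $kn/16-6$. A constant fraction of the entanglement survives.

## 3.5 Noise, catalysts and communication

**Corollary 3.11.** *Assume (3.2). Suppose that a protocol turns $\rho^{\otimes n}$ into a state with fidelity $f>6\eta$ to some separable state.*

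*(i) If the protocol applies a map (3.1) to $\rho^{\otimes n}\otimes\xi$, with $\xi$ separable, then*
$$\tfrac12\log N+\log\operatorname{rk}\xi>Rn .$$

*(ii) If, in (i), $\xi$ is a pure product state, then the entropy exchange is at least $(f-6\eta)^2Rn$.*

*(iii) If the protocol consists of local isometries and $q$ qubits of two-way communication, followed by discarding $r$ qubits, then $q+r>Rn$.*

*Proof.* (i) By Carathéodory's theorem, $\xi$ is a mixture of at most $(\operatorname{rk}\xi)^2$ pure product states, with weights $q_y$. The protocol has Kraus operators that are $\sqrt{p_iq_y}$ times a product of isometries. Their projective norms sum to at most $\sqrt N\operatorname{rk}\xi$. Now apply Theorem 3.10.

(ii) Absorb $\xi$ into $U_i$ and $V_i$, which become isometries. Pass to Kraus operators $K_e=\sum_iu_{ei}\sqrt{p_i}\,U_i\otimes V_i$, where the unitary $u$ diagonalizes the state of the environment. By the Cauchy–Schwarz inequality, $\|K_e\|_\pi\le1$.

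The entropy exchange is the Shannon entropy $H(\mu)$ of the numbers $\mu_e=\operatorname{tr}K_e\rho^{\otimes n}K_e^\dagger$. At most $2^{Rn}$ indices have $\mu_e\ge2^{-Rn}$, and Theorem 3.10 applies to them. The others have total weight at most $H(\mu)/(Rn)$. By (2.1), $f\le6\eta+\sqrt{H(\mu)/(Rn)}$.

(iii) Sending a qubit is a sum of two products of contractions. The protocol therefore has $2^r$ Kraus operators, each with $\|K_e\|_\pi\le2^q$. ∎

**Theorem 3.12 (Erasure without a catalyst).** *For infinitely many $m$, the following hold.*

*(i) There is a state $\rho$ on $m+m$ qubits with*
$$E_R^\infty(\rho)\le E_C(\rho)=O(\log m),\qquad E_{\rm er}(\rho)=\Omega\big(m^{1/3}/\log^{2/3}m\big).$$
*Any separable catalyst that brings the noise rate down to $O(\log m)$ has rank $2^{\Omega(n\,m^{1/3}/\log^{2/3}m)}$ for $n$ copies.*

*(ii) There is a state $\rho'$ with local dimensions $2^m+1$ such that*
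$$E_C(\rho')\le1,\qquad E_{\rm er}(\rho')=\Omega\big(m^{1/3}/\log^{5/3}m\big).$$

*Hence $E_{\rm er}$ is not bounded by any function of $E_C$. It is not convex, and it can increase under LOCC.*

*Proof.* For the codes of Theorem 2.1, $R=\Theta(m^{1/3}/\log^{2/3}m)$. Assumption (3.2) thus holds for large $m$. We have $E_C(\rho)\le k$, and Corollary 3.11(i) gives both $E_{\rm er}(\rho)\ge2R$ and the bound on the rank. This proves (i).

The state $\rho$ is a mixture of pure states with entanglement $k$, and it is prepared from $k$ ebits by LOCC. By Theorem 3.2, all these pure states have erasure cost $k<2R$. This disproves convexity and monotonicity.

For (ii), add a vector $|{\perp}\rangle$ to each local space and set
$$\rho'=\tfrac1k\,\rho+\big(1-\tfrac1k\big)|{\perp\perp}\rangle\langle{\perp\perp}| .$$
Then $E_C(\rho')\le E_F(\rho')\le1$. We can write $\rho'^{\otimes n}=\sum_t\pi_t\rho_t$, where $\pi$ is a binomial distribution with mean $n/k$. The state $\rho_t$ is a uniform mixture of $\binom nt\le2^n$ images of $\rho^{\otimes t}$ under product isometries.

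Let $\mathcal R$ have $N\le2^{n(R/k-1)}$ terms. For $t\ge n/(2k)$, the state $\mathcal R(\rho_t)$ arises from $\rho^{\otimes t}$ by Kraus operators whose projective norms sum to at most $\sqrt{2^nN}\le2^{Rt}$. By Theorem 3.10 and (2.1), every separable $\omega$ satisfies
$$F\big(\mathcal R(\rho'^{\otimes n}),\omega\big)\le6(n+1)\,2^{-n/64}+\Big(\sum_{t<n/(2k)}\pi_t\Big)^{1/2}.$$
This tends to zero as $n\to\infty$, so $E_{\rm er}(\rho')\ge R/k-1$. ∎

> **Summary of Chapter 3**
>
> - Without a catalyst, erasing entanglement can cost exponentially more than creating it.
> - The erasure cost of [GPW05] is neither convex nor an LOCC monotone.
> - For the states (3.3), the lower bound extends to the entropy exchange, to pure product ancillas of any size, and to protocols with limited communication.
> - For the same states, a separable catalyst that attains the catalytic rate must have rank at least $2^{(R-k/2-o(1))n}$.

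# Chapter 4. The Linden–Winter conjecture

This chapter is independent of the previous one. Linden and Winter [LW05] proved that $I(C:D)\ge I(C:AB)$ whenever $I(A:C|B)$, $I(B:C|A)$ and $I(A:B|D)$ all vanish. They proposed that the three constraints can be replaced by linear error terms.

**Conjecture 4.1 (Linden and Winter [LW05]).** *There are constants $\lambda_1,\lambda_2,\lambda_3$ such that all four-party states satisfy*
$$\lambda_1I(A:C|B)+\lambda_2I(B:C|A)+\lambda_3I(A:B|D)+I(C:D)\ge I(C:AB).$$

Majenz [Maj18] proved this, with $\lambda_3=1$, for states that satisfy the first two constraints exactly. He asked whether another constraint can be removed. Kaced and Romashchenko [KR13] showed by perturbative examples that some classical constrained inequalities admit no linear error terms. We use an example of that kind.

**Theorem 4.2.** *For every $\lambda$ there is a distribution of four bits with*
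$$I(A:C|B)=I(A:B|D)=I(C:D)=0\qquad\text{and}\qquad I(C:AB)>\lambda\,I(B:C|A).$$
*In particular, Conjecture 4.1 is false.*

*Proof.* All bits take the values $\pm1$. Let $0<p\le1/4$, $q=1-p$ and $\vartheta=p^2/(p^2+q^2)$. Let $D$ be uniform. Let $N_1,N_2$ be independent of $D$ and of each other, each equal to $-1$ with probability $p$. Put $A=DN_1$ and $B=DN_2$, so that $I(A:B|D)=0$.

Define $C$ by $\mathbb E[C\mid D,N_1,N_2]=D\,\varphi(N_1,N_2)$, where
$$\varphi(+,+)=0,\qquad\varphi(-,-)=-1,\qquad\varphi(-,+)=\frac p{2q}+\vartheta,\qquad\varphi(+,-)=\frac p{2q}-\vartheta .$$
We have $|\varphi|\le1$ and $\mathbb E\varphi=-p^2+p^2=0$. So $C$ is uniform and independent of $D$.

Given $A=B$, we have $D=-B$ with probability $\vartheta$, and the conditional mean of $C$ is $\vartheta B$. Given $A\ne B$, both values of $D$ are equally likely, and the conditional mean is $\frac B2\big(\varphi(-,+)-\varphi(+,-)\big)=\vartheta B$. Hence
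$$\mathbb E[C\mid A,B]=\vartheta B,\qquad\mathbb E[C\mid A]=\vartheta(1-2p)^2A ,$$
and $I(A:C|B)=0$.

Let $h$ be the binary entropy, and put $G(x)=1-h(\frac{1+x}2)=\frac{x^2}{2\ln2}+O(x^4)$. As $p\to0$,
$$\frac{I(B:C|A)}{I(C:AB)}=1-\frac{G(\vartheta(1-2p)^2)}{G(\vartheta)}\longrightarrow0 .\qquad∎$$

> **Summary of Chapter 4**
>
> - The conjecture of Linden and Winter fails already for classical bits.
> - By the symmetry between $A$ and $B$, neither remaining constraint in Majenz's inequality can be replaced by a linear term in that constraint.

# Conclusion

With a suitable catalyst, the noise needed to erase entanglement is an entanglement measure. Without one, it also depends on how well the entanglement is hidden, and we have shown that this can dominate the cost.

Several questions remain. Our lower bound grows like $m^{1/3}$ up to logarithms, while dephasing Alice's qubits shows that $m$ bits always suffice. We do not know the true growth for states of small entanglement cost. Our bound on catalysts is in terms of their rank, so it does not exclude help from very large mixed product states. It would be interesting to know whether the catalyst has to be correlated. The key set was chosen at random, and an explicit one would be desirable.

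Finally, Theorem 4.2 removes one candidate for a new unconstrained entropy inequality for four quantum systems. It does not decide whether another one exists.
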